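# When Can Agents with Private Budgets Learn a Correlated Equilibrium? A Dichotomy for Games with Exogenous States

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider stationary correlated equilibria of many-agent stochastic games in which the state evolves exogenously and each agent has one average budget on a cost of its own action. We classify all cost tables of this kind. Suppose that the cost depends on the action in at most one state, and that this state offers two actions. Then regret matching, truncated by a battery, respects the budget and has error $O(N^{-1/2})$ after $N$ stages against any opponents. For every other table, no online rule has vanishing worst-case error, and finding an equilibrium to some constant accuracy is PPAD-hard in bounded-degree polymatrix games. Coarse correlated equilibria remain easy throughout. The hardness extends to the on/off femto-cell uplink game of Hakami and Dehghan, with Shannon rates and arbitrarily weak interference, when the number of cells is part of the input.

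## I. INTRODUCTION

### A. Research Background

Correlated equilibrium (CE) [1] is attractive because it is easy to reach. Uncoupled no-regret rules approach it [2], and it can be computed in polynomial time in many succinct games [3], [4]. Hakami and Dehghan [5] carry this program over to constrained stochastic games [6] by coupling no-regret learning with one slowly updated Lagrange multiplier per agent.

Their leading example is a femto-cell uplink, and it is much milder than their general model. Its state is the activity of a macro-cell user, which no agent can influence. Its constraints are average power budgets, each involving only its owner's action. We ask: *when do budgets of this private kind preserve the tractability of CE?*

The known obstructions do not apply here. Hardness proofs for stationary equilibria use a growing number of controlled states [7]–[9]. Bernasconi *et al.* [10] prove PPAD-hardness for constrained CE, using constraints that tie one agent's marginal to another's. Their result holds for coarse CE too. With constantly many actions and constraints per agent it requires inverse-polynomial accuracy, and they ask about constant accuracy. Multipliers also cause hardness for pacing equilibria in auctions [11], where costs depend on rival bids. Two refinements of CE were recently shown to be PPAD-hard at constant accuracy [12], [13], but both add a requirement beyond obedience. In online learning, the impossibility result of [14] lets the adversary affect the costs, and the swap-regret guarantee of [15] compares only with actions that are feasible in every round.

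The closest positive results are in [16], for games with one state. That work treats a fixed number of agents by discretizing the multipliers. It also gives a no-regret procedure when the set of feasible deviations does not depend on the joint policy. Private budgets have this property for coarse deviations. They lack it for CE, since the cost of a swap depends on how often the swapped action is recommended.

### B. Contributions and Outline

Call a state *priced* if its actions do not all cost the same. Call a cost table *simple* if it has no priced state, or has exactly one and that state has two actions. With exogenous states and one private budget per agent, we prove the following.

- **Simple tables are learnable** (Theorem I). A battery-limited form of regret matching has error $O(N^{-1/2})$ and uses no multiplier. The set that it approaches is not convex, and in general no convex subset of it can be approached.

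- **All other tables are hard** (Theorem II). A third action in the priced state, or a second priced state, makes a constant-accuracy CE PPAD-hard to find in bounded-degree polymatrix games. It also rules out online rules with vanishing worst-case error, without any complexity assumption. For CE, this removes the coupled constraints from [10] and answers the constant-accuracy question raised there. It also separates CE from coarse CE.

- **The uplink example of [5] is hard** (Theorem III). This holds for every rational probability of macro-cell activity strictly between 0 and 1.

The number of agents grows in the negative results. Their accuracy constants come from a compactness argument and are not explicit.

Section II sets up the model. Section III gives the learning rule, Section IV proves the converse, Section V treats the uplink, and Section VI concludes.

## II. STOCHASTIC GAMES WITH PRIVATE BUDGETS

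A *cost table* consists of the first three items below. A *game* over it adds the fourth.

- **States.** A finite set $\mathcal S$ with positive rational probabilities $w_s$. The state follows an irreducible Markov chain that is unaffected by actions and starts from its stationary law $w$.
- **Actions.** A finite set $A(s)$, available to each agent in state $s$.
- **Costs.** Rational numbers $c(s,a)$ for $a\in A(s)$.
- **Agents.** Each agent $k=1,\dots,K$ has a utility $u_k(s,\boldsymbol a)\in[0,1]$ and a budget $D_k>\sum_s w_s\min_a c(s,a)$.

A game is *polymatrix* if, in each state, $u_k$ is a sum of terms that each involve $a_k$ and at most one other action. A referee's stationary policy $\boldsymbol\pi$ induces the law $\mathbb P(s,\boldsymbol a)=w_s\boldsymbol\pi_s(\boldsymbol a)$. Normalized discounted sums are then expectations under $\mathbb P$. In particular, we impose one budget averaged over $w$, rather than one for each initial state. This matches the multiplier update of [5].

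### A. The Individual Agent's Problem

A *deviation* $\varphi$ maps the state and the agent's recommendation to a mixed action. It is *affordable* if $\mathbb E\,c(s,\varphi(s,a_k))\le D_k$. Dependence on history adds nothing. Given the current state, the past is independent of the current recommendations, so a history-dependent deviation can be replaced by the discounted average of its stagewise conditional laws.

Agent $k$ is *$\varepsilon$-content* if $\mathbb E\,c(s,a_k)\le D_k+\varepsilon$ and no affordable deviation raises $\mathbb E\,u_k$ by more than $\varepsilon$. *Content* means $0$-content.

**Lemma I.** *(a) Agent $k$ is content if and only if it meets its budget and there is $\lambda\ge0$, with $\lambda(D_k-\mathbb E\,c(s,a_k))=0$, such that every recommendation $(s,a_k)$ of positive probability maximizes*
$$a\mapsto \mathbb E[u_k(s,a,\boldsymbol a_{-k})\mid s,a_k]-\lambda c(s,a).$$
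*(b) If $\mathbb P_n\to\mathbb P$, $\varepsilon_n\to0$, and $k$ is $\varepsilon_n$-content under $\mathbb P_n$, then $k$ is content under $\mathbb P$.*

*Proof.* Being content means that obedience solves a linear program over deviations, so (a) is linear programming duality.

For (b), the budget inequality passes to the limit. Let $\varphi$ be affordable under $\mathbb P$. Mix it, with weight $\theta>0$, with the deviation that always takes a cheapest action. The mixture costs strictly less than $D_k$, so it is affordable under $\mathbb P_n$ for large $n$. Its gain under $\mathbb P$ is therefore at most zero. Let $\theta\to0$. ∎

### B. The System-Wide Objective

**Definition 1.** *A stationary policy is an $\varepsilon$-CE if every agent is $\varepsilon$-content.*

With exogenous states, differences of $Q$-values within a state are proportional to differences of instantaneous Lagrangians. By Lemma I(a), the $0$-CE are thus the policies sought in [5]: feasible CE of the Lagrangian game that satisfy complementary slackness. They exist, because the game in which each agent chooses a stationary policy within its budget has a Nash equilibrium [17].

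An *online rule* chooses at stage $n$ a mixed action $x^n_s$ for every state. Its choice is a function of the cost table, the budget, the horizon $N$ and the past payoffs. It then observes payoffs $v^n(s,a)\in[0,1]$ for all $s,a$. Its *error* is the least $\varepsilon\ge 0$ for which it is $\varepsilon$-content when $n$ is uniform on $\{1,\dots,N\}$, $s\sim w$, the recommendation is drawn from $x^n_s$, and the utility is $v^n$. Deviations do not see $n$.

In *self-play*, $v^n$ is the expected utility against the other agents' mixed actions. If all errors are at most $\varepsilon$, then $\boldsymbol\pi_s=\frac1N\sum_n\bigotimes_k x^n_{k,s}$ is an $\varepsilon$-CE.

Coarse deviations see the state but ignore the recommendation. The affordable ones form a fixed polytope. Online gradient ascent [18] on that polytope gives coarse error $O(N^{-1/2})$ for every table, just as in the one-state case of [16].

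### C. Illustrative Example

In the uplink of [5], the state $s\in\{0,1\}$ records whether the macro user is transmitting. Femto user $k$ is off or on, $a_k\in\{0,1\}$, and its cost is $a_k$. With bandwidth, noise, transmit powers and direct gains equal to 1, its rate is
$$u_k(s,\boldsymbol a)=\log_2\Big(1+\frac{a_k}{1+g_{0k}s+\sum_{j\ne k}h_{jk}a_j}\Big),\tag{1}$$
where $g_{0k},h_{jk}\ge0$. If the macro user is always idle, independent transmission with probabilities $\min(D_k,1)$ is an exact equilibrium. If it is intermittent, there are two priced states and the table is not simple.

## III. LEARNING UNDER SIMPLE COST TABLES

### A. Proposed Algorithm

First take one state, actions $0$ and $1$, cost $c(a)=a$ and budget $D\in(0,1]$. Put
$$\nu(x)=(1-x,\;x),\qquad r(x)=(-x,\;1-x).$$
For $x,z\in[0,1]$ we have $\|r(x)\|\le1$ and $\langle\nu(z),r(x)\rangle=z-x$.

The agent stores a regret vector $R=(R_0,R_1)$ and a battery level $B\ge0$. Table I passes regret matching [2] through the token bucket familiar from traffic shaping.

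TABLE I. BATTERY-LIMITED REGRET MATCHING (initially $R=0$, $B=0$)

| Step | Operation |
|---|---|
| 1 | Set $y=R_1^+/(R_0^++R_1^+)$, with $y=0$ if the denominator vanishes. |
| 2 | Play action 1 with probability $x=\min(y,\,B+D)$. |
| 3 | Observe $g=v(1)-v(0)\in[-1,1]$. |
| 4 | Update to $R'=R+g\,r(x)$ and $B'=B+D-x$. |

### B. Convergence Analysis

Let $\mathcal O$ be the nonpositive quadrant, and let
$$\mathcal C=\{R:\langle\nu(z),R\rangle\le0\text{ for all }z\in[0,D]\}\supseteq\mathcal O.$$
The polar cone of $\mathcal C$ is $\mathcal C^\circ=\{t\nu(z):t\ge0,\ z\in[0,D]\}$. We use Blackwell's distance argument [19], with a target that changes when the battery empties:
$$\Phi(R,B)=\begin{cases}\operatorname{dist}(R,\mathcal O),&B>0,\\ \operatorname{dist}(R,\mathcal C),&B=0.\end{cases}$$

**Lemma II.** *From any $(R,B)$ with $B\ge0$, one stage gives $B'\ge0$ and $\Phi(R',B')^2\le\Phi(R,B)^2+1$.*

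*Proof.* Step 2 gives $B'\ge0$. Since $r(x)\perp\nu(x)$, for any set $Z$,
$$R=P+t\nu(x),\ P\in Z\quad\Longrightarrow\quad\operatorname{dist}(R',Z)^2\le\|t\nu(x)\|^2+1.\tag{2}$$
Write $R=R^-+R^+$, where $R^-\in\mathcal O$ and the positive part $R^+$ is a nonnegative multiple of $\nu(y)$.

*Case 1: $y\le D$.* Then $x=y$. The vector $R^+\in\mathcal C^\circ$ is orthogonal to $R^-\in\mathcal C$, so $\|R^+\|=\operatorname{dist}(R,\mathcal C)\le\Phi(R,B)$. Apply (2) with $Z=\mathcal O$.

*Case 2: $y>D$ and $B>0$.* Here $\|R^+\|=\Phi(R,B)$. If $x=y$, apply (2) with $Z=\mathcal O$.

Otherwise $D<x<y$ and $B'=0$. Decompose $R^+=t\nu(x)+t'r(x)$. We have $t'\ge0$ because $y>x$, and $r(x)\in\mathcal C$ because $x>D$. Thus $P=R^-+t'r(x)\in\mathcal C$, while $\|t\nu(x)\|\le\|R^+\|$. Apply (2) with $Z=\mathcal C$.

*Case 3: $y>D$ and $B=0$.* Now $x=D$ and $B'=0$. Projection onto $\mathcal C$ gives $R=P+t\nu(z)$ with $P\in\mathcal C$, $t\ge0$, $z\in[0,D]$ and $t\langle\nu(z),P\rangle=0$. If $t=0$ or $z=D$, apply (2) with $Z=\mathcal C$.

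Suppose instead that $t>0$ and $z<D$. Then $\nu(z)$ is a convex combination of $\nu(0)$ and $\nu(D)$ with positive weight on $\nu(0)$. Orthogonality forces $P_0=0$, and hence $P_1\le0$ and $zP_1=0$. It follows that $R^+=t\nu(z)$, so $y=z<D$, a contradiction. ∎

**Theorem I.** *Fix a simple cost table.*

*(a) Some online rule meets the budget and has error $O(N^{-1/2})$ for every budget and payoff sequence. The constant depends only on the cost table. In the setting of Table I the error is at most $\sqrt{2/N}$.*

*(b) If expected utilities under product policies are computable in polynomial time, as in polymatrix games, an $\varepsilon$-CE can be computed in time polynomial in the input size and $1/\varepsilon$.*

*(c) Suppose the agents know $w$, sample their actions independently, and update the rule of the current state against the observed actions of the others. Then the empirical policy converges almost surely to the set of $0$-CE.*

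*Proof.* (a) In the setting of Table I, the average cost after $N$ stages is $D-B/N\le D$, and $\Phi\le\sqrt N$ by Lemma II. A deviation that changes $1$ to $0$ with probability $\alpha$, and $0$ to $1$ with probability $\beta$, gains $(\alpha R_0+\beta R_1)/N$.

The vector $(\alpha,\beta)$ always lies in the polar of $\mathcal O$. If $B=0$, affordability means $(1-D)\beta\le D\alpha$, that is, $(\alpha,\beta)\in\mathcal C^\circ$. In either case the gain is at most $\sqrt2\,\Phi/N$.

For a general simple table, the budget only caps the probability of the dearer action in the priced state, if there is one. Use Table I there, with $D$ equal to this cap truncated at 1. In the other states use a rule with $O(\sqrt N)$ swap regret [20]. Affordability involves only the priced state, and gains add over states.

(b) Compute ordinary CE in the unpriced states by [4]. In the priced state run $N=O(\varepsilon^{-2})$ stages of self-play, rounding the stored $R$ to multiples of $N^{-2}$ after each stage. All numbers then have polynomial length. Rounding adds at most $1/N$ to the bound on $\Phi$, and the stored and true regrets differ by at most $1/N$ in norm.

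(c) Every state recurs, and the bounds of (a) hold on each state's own clock. (Use horizon-free rules in the unpriced states.) So agent $k$ is $o(1)$-content under the average of its mixed actions paired with the others' realized actions. By the martingale strong law, this average differs from the empirical policy by $o(1)$. Apply Lemma I(b) to each limit point. ∎

For $D<1$, the non-convexity of the target is unavoidable. Against $g\equiv1$, zero error forces $(R_1,B)/N=(1-D,0)$. Against $g\equiv-\theta$ with $0<\theta<1-D$, it forces $(R_1,B)/N=(-\theta,D)$. The midpoint has both unspent budget and regret for not spending it, so its error is positive.

## IV. HARDNESS ANALYSIS FOR ALL OTHER TABLES

A table that is not simple has two priced states, or a priced state with at least three actions. In each case we build logic gates.

The difficulty is that the referee can make many agents react to a rare event on exactly that event, so that a weak signal stays weak. Our gates use many *scouts* with small budgets. A rare event is enough to absorb all of their spending. If the event never occurs, they must spend elsewhere, and a slight mutual aversion then prevents them from spending together. Their combined activity becomes a strong signal.

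### A. Prescribing an Agent's Constraints

We allow arbitrary bounded utilities for now and rescale them in IV.C.

Choose nonempty sets of *allowed* actions in each state. Let $c_-$ and $c_+$ be the least and greatest expected costs of policies that use only allowed actions. Given a *base utility* $\tilde u$ with $|\tilde u|\le U$, set
$$u=\tilde u+Mc-L\cdot\mathbb 1\{\text{the action is not allowed}\}.$$

**Lemma III.** *Let $c_-<D<c_+$. For all sufficiently large $M$ and $L$, a content agent with budget $D$ plays only allowed actions and spends exactly $D$. Moreover, for some real $\mu$, each of its recommendations maximizes the conditional expectation of $\tilde u-\mu c$ over the allowed actions.*

*Proof.* Take $\lambda$ from Lemma I(a) and put $\mu=\lambda-M$. Comparing Lagrangians with the dearest allowed policy gives $-\mu(c_+-\mathbb Ec)\le2U$. Hence $\mu\ge-2U/(c_+-D)$.

If $M>2U/(c_+-D)$, then $\lambda>0$, so $\mathbb Ec=D$. Comparison with the cheapest allowed policy now gives $\mu\le2U/(D-c_-)$.

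These bounds on $\mu$ do not depend on $M$ or $L$. For large $L$, an action that is not allowed is therefore never a maximizer. ∎

We also use *free* agents, which have $M=0$, $L>2U$ and a budget above the largest cost. Their multiplier is zero, so they best-respond to $\tilde u$ among the allowed actions.

### B. Constructing the Gates

A *wire* is an agent with a fixed budget and a fixed utility, which depends on the state, its own action and at most two other agents. Its *signal* $d\in[0,1]$ is a fixed linear function of the law of the state and its own action.

An *$\eta$-gate* is a finite group of agents with polymatrix utilities. These depend on the state, on the group, and on two input wires $\mathsf x,\mathsf x'$, which may coincide. One member $\mathsf z$ is a wire, called the output. Whenever the inputs and all members are content, we require:

- **(G1)** If $\max(d_{\mathsf x},d_{\mathsf x'})\ge\eta$, then $d_{\mathsf z}=0$.
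- **(G2)** If $d_{\mathsf x}=d_{\mathsf x'}=0$, then $d_{\mathsf z}\ge2\kappa$.

The constant $\kappa>0$ and the specification of a wire will not depend on $\eta$.

Both constructions use one estimate. Suppose that indicators $e_1,\dots,e_m$ have mean $p$, that $mp\ge8$, and that $\operatorname{Cov}(e_i,\sum_{j\ne i}e_j)\le0$ for every $i$. Then $Y=\sum_i e_i/(mp)$ has mean 1 and variance at most $1/(mp)\le1/8$. For any event $F$ of positive probability,
$$\mathbb E[Y\mid F]\le\tfrac12\quad\Longrightarrow\quad\mathbb P(F)\le\tfrac12,\tag{3}$$
because the premise gives $\mathbb P(F)/4\le\mathbb E[(Y-1)^2\mathbb 1_F]\le1/8$.

**Lemma IV.** *If the table has two priced states, there is a rational $\kappa>0$ for which $\eta$-gates exist for all rational $\eta\in(0,\kappa]$.*

*Proof.* Label the two states $0$ and $1$. In each, allow two actions, *off* and *on*, with $\gamma_s=c(s,\text{on})-c(s,\text{off})>0$. Allow one action in every other state. Let $e_j$ indicate that agent $j$ is on.

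Throughout this proof, probabilities refer to the law in which $s\in\{0,1\}$ has probability $\omega_s\propto w_s\gamma_s$ and the profile is drawn from $\boldsymbol\pi_s$.

Specify an agent by a *duty cycle* $q\in(0,1)$ and an *interference* $J$. Its budget is the common cost of the allowed policies with $\mathbb P(\text{on})=q$. Its base utility is $-\gamma_sJ$ when it is on, and zero otherwise. By Lemma III, a content agent has $\mathbb P(\text{on})=q$ and
$$\mathbb E[J\mid s,\text{on}]\le-\mu\le\mathbb E[J\mid s',\text{off}]\tag{4}$$
for all $s,s'\in\{0,1\}$ for which the conditioning events have positive probability.

Put $\omega=\min(\omega_0,\omega_1)$, $\kappa=\omega/8$, $\tau=\eta/8$, $p=\eta/(2\omega_1)$ and $m=\lceil8/p\rceil$. Let $Y=\sum_{i=1}^m e_i/(mp)$. Table II lists the gate. The signal of a wire is $d=\mathbb P(s=0,e=0)$.

TABLE II. THE TWO-STATE GATE (the sum ranges over scouts)

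| Agent | Duty cycle | Interference $J$ |
|---|---|---|
| beacon $\mathsf b$ | $\omega_0$ | $s$ |
| scouts $i=1,\dots,m$ | $\eta/2$ | $(2-2\tau)s+e_{\mathsf x}+e_{\mathsf x'}+\frac\tau m\sum_{j\ne i}e_j$ |
| collector $\mathsf v$ | $\omega_1$ | $e_{\mathsf b}/2+Y$ |
| output $\mathsf z$ | $\omega_0$ | $(1-\omega/4)e_{\mathsf b}+e_{\mathsf v}$ |

Duty cycle $\omega_0$ means that $\mathbb P(0,\text{off})=\mathbb P(1,\text{on})$. Duty cycle $\omega_1$ means that $\mathbb P(0,\text{on})=\mathbb P(1,\text{off})$. For the beacon, (4) forces the common value to be zero. Hence $e_{\mathsf b}=1-s$.

*Verification of (G1).* Say $d_{\mathsf x}\ge\eta$. For each scout, $\mathbb P(s=0,e_{\mathsf x}=0,e_i=0)\ge\eta/2$. Therefore
$$\mathbb E[J\mid0,\text{off}]\le2+\tau-\eta/2=2-3\tau.$$
In state 1 the scout has $J\ge2-2\tau$, so by (4) it is never on there.

The collector then has $J=0$ in state 1 and $J\ge1/2$ in state 0. By (4), $e_{\mathsf v}=s$. The output has $J=1-\omega/4$ in state 0 and $J=1$ in state 1. By (4) again, $d_{\mathsf z}=0$.

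*Verification of (G2).* The inputs are content and have signal zero, so $e_{\mathsf x}=e_{\mathsf x'}=1-s$. A scout has $J\ge2$ in state 0 and $J\le2-\tau$ in state 1. Since $\eta/2<\omega_1$, it is sometimes off in state 1. By (4), it is never on in state 0.

Given $s=1$, each scout is thus on with probability $p$. Taking $s=s'=1$ in (4) gives $\operatorname{Cov}(e_i,\sum_{j\ne i}e_j\mid s=1)\le0$. So (3) holds conditionally on $s=1$.

The collector has $J=1/2$ in state 0 and $J=Y$ in state 1. Let $f=\mathbb P(0,\text{on})=\mathbb P(1,\text{off})$ for this agent. If $(0,\text{off})$ or $(1,\text{on})$ is null, then $f\ge\omega$. Otherwise (4) gives $\mathbb E[Y\mid1,\text{on}]\le1/2$, and (3) gives $f\ge\omega_1/2$. In all cases $f\ge\omega/2$.

Suppose that $d_{\mathsf z}<\omega/4$. For the output, both $(0,\text{on})$ and $(1,\text{off})$ then have positive probability, and
$$\mathbb P(e_{\mathsf v}=1\mid0,\text{on})\ge f-d_{\mathsf z}>\omega/4.$$
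Hence $\mathbb E[J\mid0,\text{on}]>1$, whereas $J\le1$ in state 1. This contradicts (4). ∎

**Lemma V.** *The same conclusion holds, with $\kappa=1/8$, if some priced state has at least three actions.*

*Proof.* In that state take a cheapest action, a dearest action and any third one. The third differs in cost from at least one of the first two. Label that one $0$, and label the other two $1$ and $2$. The differences $c(j)-c(0)$, $j=1,2$, are nonzero and have the same sign. Let $\gamma_j$ be their absolute values.

In every other state, allow one action and set base utilities to zero. All probabilities below are conditional on the chosen state. Let $e_j$ indicate that agent $j$ plays action 1, and let the signal of a wire be $d=\mathbb P(e=1)$.

Put $\tau=\eta/8$, $q=\frac\eta2\min(\gamma_1,\gamma_2)$, $p=q/\gamma_1$ and $m=\lceil8/p\rceil$. There are $m$ scouts, with allowed actions $0,1,2$. A scout's budget is the cost of the allowed policies with $\gamma_1\mathbb P(1)+\gamma_2\mathbb P(2)=q$. The base utility of scout $i$ is $-\gamma_jJ_j$ for action $j\in\{1,2\}$ and zero otherwise, where
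$$J_1=\frac\tau m\sum_{i'\ne i}e_{i'}\in[0,\tau],\qquad J_2=2\tau-e_{\mathsf x}-e_{\mathsf x'}.$$
Let $Y=\sum_i e_i/(mp)$. The collector $\mathsf v$ and the output $\mathsf z$ are free agents with allowed actions $0,1$. Their base utilities are $e_{\mathsf v}(Y-\frac12)$ and $e_{\mathsf z}(e_{\mathsf v}-\frac14)$.

By Lemma III, a content scout has $\mathbb P(0)\ge1-\eta/2$. Comparing each of actions 1 and 2 with action 0 shows that
$$\mathbb E[J_j\mid\text{action }j]\le\mathbb E[J_{j'}\mid\text{action }0]\tag{5}$$
for $j,j'\in\{1,2\}$, whenever action $j$ has positive probability.

*Verification of (G1).* If $d_{\mathsf x}\ge\eta$, then $\mathbb E[J_2\mid\text{action }0]\le2\tau-\eta/2<0$. By (5), no scout plays 1. Hence $Y=0$, which forces $e_{\mathsf v}=0$ and then $e_{\mathsf z}=0$.

*Verification of (G2).* Now $J_2=2\tau>J_1$, so by (5) no scout plays 2. Each plays 1 with probability $p$. Taking $j=j'=1$ in (5) gives the covariance condition for (3).

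If the collector is ever told to play 0, then $Y$ has conditional mean at most $1/2$ on that event. Thus $\mathbb P(e_{\mathsf v}=1)\ge1/2$. The output's obedience gives $\mathbb P(e_{\mathsf v}=1,e_{\mathsf z}=0)\le1/4$. Therefore $d_{\mathsf z}\ge1/4$. ∎

### C. Simulating Circuits

An instance of PURE-CIRCUIT [21] is a circuit, possibly cyclic, in which each node is the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ to the nodes. The values 0 and 1 are called *pure*. The gates impose only the following conditions.

- NOT negates a pure input.
- NOR outputs 0 if some input is 1, and outputs 1 if both inputs are 0.
- PURIFY has one input and two outputs. At least one output is pure, and a pure input is copied to both.

Finding a solution is PPAD-complete, even when every node has total degree at most three [21, Theorem 2.1 and Corollary 2.3].

**Lemma VI.** *For a table that is not simple, there are $\varepsilon_0>0$ and a polynomial-time map from circuits to polymatrix games such that the signals of any $\varepsilon_0$-CE determine a solution. The games use finitely many budgets and utility functions. Circuits of bounded degree give games of bounded degree.*

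*Proof.* Each $\eta$-gate has two robustness properties, in which contentment refers to its inputs and members.

1. There is a rational $\delta(\eta)\in(0,\eta)$ such that $\delta(\eta)$-contentment and $d_{\mathsf x},d_{\mathsf x'}\le\delta(\eta)$ imply $d_{\mathsf z}\ge\kappa$.
2. For every $\zeta>0$ there is $\varepsilon>0$ such that $\varepsilon$-contentment and $\max(d_{\mathsf x},d_{\mathsf x'})\ge\eta$ imply $d_{\mathsf z}\le\zeta$.

To see this, note that both statements concern only the joint law of the state and a fixed finite list of actions: those of the members, the inputs, and the agents on which the inputs' utilities depend. These laws form a compact set that does not depend on the rest of the game. If either statement failed, counterexamples with tolerances tending to zero would have a convergent subsequence. By Lemma I(b), its limit would violate (G2) or (G1), respectively.

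Use a *coarse* gate with $\eta=\kappa$, and put $\delta_1=\delta(\kappa)$. Use a *fine* gate with $\eta=\delta_1$, and put $\delta_2=\delta(\delta_1)$. Thus $\delta_2<\delta_1<\kappa$. Choose $\varepsilon_1\in(0,\delta_2]$ so that property 2 holds for both gates with $\zeta=\delta_2$.

Read a signal as 0 if $d\le\delta_2$, as 1 if $d\ge\kappa$, and as $\bot$ otherwise. In an $\varepsilon_1$-CE, both gates implement NOR. With equal inputs, they implement NOT. Use coarse gates for the NOR and NOT gates of the circuit.

For PURIFY, feed the input to a coarse NOT and to a fine NOT, and follow each by a coarse NOT. A pure input is copied to both outputs. If the input signal is at most $\delta_1$, the first branch outputs 0. If it is at least $\delta_1$, the second branch outputs 1. So at least one output is always pure.

Finally, map the finitely many utilities into $[0,1]$ by one affine function with slope $\sigma\in(0,1]$, and set $\varepsilon_0=\sigma\varepsilon_1$. ∎

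**Theorem II.** *For every cost table that is not simple, there is $\varepsilon_0>0$ such that the following hold.*

*(a) Finding an $\varepsilon_0$-CE is PPAD-hard in polymatrix games of bounded degree. This holds for any output format from which single-agent marginals can be computed in polynomial time.*

*(b) For every horizon $N$ and every online rule, some budget from a fixed finite set and some payoff sequence give error greater than $\varepsilon_0$.*

*Proof.* Part (a) follows from Lemma VI and [21].

For (b), form a circuit in which a node $n_0$ is purified into $n_1,n_2$. Add
$$n_i'=\mathrm{NOR}(n_i,\mathrm{NOT}\,n_i)\quad(i=1,2),\qquad n_0=\mathrm{NOR}(\mathrm{NOT}\,n_1',\mathrm{NOT}\,n_2').$$
In any solution some $n_i$ is pure, so $n_i'=0$, and hence $n_0=0$. Attach to $n_0$ a chain of $N+1$ NOT gates, numbered from 1. Their outputs must be pure and must alternate.

Run the rule in self-play in the corresponding game. We claim that agents with the same role in chain gates numbered at least $n$ choose the same mixed actions in stages $1,\dots,n$. For $n=1$ this holds because their budgets agree. The induction step holds because payoffs in a gate depend only on play in that gate and the preceding one.

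The outputs of gates $N$ and $N+1$ therefore have equal signals under the average policy. They cannot represent opposite pure values, so that policy is not an $\varepsilon_0$-CE. Some agent has error greater than $\varepsilon_0$ on the payoff sequence that it received. ∎

## V. APPLICATION TO THE FEMTO-CELL UPLINK

Every coefficient in Table II is nonnegative, and the coefficients between agents do not depend on the state. The gates can therefore be realized by channel gains.

**Theorem III.** *Fix a rational probability $w_1\in(0,1)$ of macro-user activity. There are constants $t_0,C>0$ such that, for every fixed rational $t\in(0,t_0]$, finding a $t^2$-CE of the uplink game (1) is PPAD-hard. This holds even when each receiver has a bounded number of interferers and its total interference is at most $Ct$ times the noise power.*

*Proof.* For this table $\gamma_0=\gamma_1=1$ and every action is allowed. Before rescaling, the games of Lemma VI thus have utilities
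$$a_k(M_k-J_k),\qquad J_k=\theta_ks+\sum_{j\ne k}H_{jk}a_j.$$
The parameters $\theta_k,H_{jk}\ge0$ and $M_k$ come from a fixed finite set, and each $J_k$ has boundedly many terms. When constructing the gates we may take $M_k\ge\max J_k$. Finding an $\varepsilon_1$-CE of these linear games is PPAD-hard.

Keep the budgets, and set $g_{0k}=t\theta_k$ and $h_{jk}=tH_{jk}$. With $\chi=1/(2\ln2)$, the rate (1) is
$$u_k=a_k(1-\chi tJ_k)+O(t^2),$$
uniformly over the instances.

Let $\boldsymbol\pi$ be a $t^2$-CE of the rate game, and consider an affordable deviation in the linear game. Since $M_k-J_k\ge0$, we may assume that it spends the whole budget. It then changes $\mathbb E\,a_k$ by some $\Delta\ge-t^2$. Let $\Delta'$ be its change in $\mathbb E[a_kJ_k]$.

Contentment in the rate game gives $\Delta-\chi t\Delta'\le O(t^2)$. When $\chi tM_k\le1$, the gain in the linear game is
$$M_k\Delta-\Delta'=\frac{\Delta-\chi t\Delta'}{\chi t}-\Big(\frac1{\chi t}-M_k\Big)\Delta\le O(t).$$
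For small $t$, the policy $\boldsymbol\pi$ is therefore an $\varepsilon_1$-CE of the linear game. ∎

Theorem III concerns running time and makes no claim about asymptotic convergence. Unless PPAD has randomized polynomial-time algorithms, no learning scheme, including that of [5], reaches this accuracy with constant probability in polynomial time on all such networks.

## VI. CONCLUSIONS

With exogenous states and one private budget per agent, CE retains its no-regret theory exactly when the budget bears on at most one binary choice. In that case a battery replaces the Lagrange multiplier. Once an agent can divide its budget between two uses, the equilibrium conditions can simulate arbitrary PURE-CIRCUIT instances, although coarse CE stays easy. An intermittent macro user is enough to move the femto-cell uplink across this boundary. We have not determined the largest accuracy constant for which hardness holds, or whether simple tables admit algorithms that are polynomial in $\log(1/\varepsilon)$.
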